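# Bernoulli Matrices Beat Gaussian Matrices in Nonuniform Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

To leading order, Gaussian and Bernoulli matrices need the same number of measurements to recover a fixed sparse vector by $\ell_1$-minimization. We ask which of the two is better, and by how much. For sparsity proportional to the dimension and any symmetric subgaussian entry distribution, we compute the first correction to the Gaussian recovery probability. The phase transition moves by $(\mathbb E\xi^4-3)t^2/4$ measurements, where $\xi$ is a matrix entry and $t$ is the soft threshold that defines the Donoho–Tanner curve. Thus Bernoulli matrices save $t^2/2$ measurements, and every other distribution in the class does strictly worse. The proof rests on a local limit theorem for the entire primal-dual solution of a random linear program.

## 1 Introduction

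A basic task in compressive sensing is to recover a vector $x\in\mathbb R^N$ with $s$ nonzero entries from $m<N$ linear measurements $Ax$. The standard method is

$$\min_{u\in\mathbb R^N}\|u\|_1\quad\text{subject to}\quad Au=Ax. \tag{1.1}$$

In nonuniform recovery, $x$ is fixed and $A$ is random. Let the entries of $A$ be independent copies of a symmetric random variable $\xi$ of variance 1, and let $P_\xi(m)$ be the probability that $x$ is the unique solution of (1.1). Two kinds of results describe the influence of $\xi$.

- **Explicit bounds.** Ayaz and Rauhut [2] show that about $4c_\xi\,s\ln N$ measurements suffice if
$$\mathbb E e^{\lambda\xi}\le e^{c_\xi\lambda^2}\quad\text{for all }\lambda\in\mathbb R. \tag{1.2}$$
Gaussian and Bernoulli variables both have $c_\xi=1/2$. The lower order terms in [2] favor the Gaussian.

- **Universality.** For $s$ proportional to $N$, the location of the transition from failure to success is independent of $\xi$ up to $o(N)$ measurements [4, 12].

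Neither kind of result says which distribution is best, or which feature of a distribution matters. We answer both questions by comparing the transitions to a precision of $o(1)$ measurements. The relevant feature is the fourth moment, and the best distribution is the Bernoulli one.

## 2 Main results

Throughout, $\rho\in(0,1/2)$ is fixed and $\rho\le s/N\le 1-\rho$. The letter $g$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

### 2.1 Gaussian case

We first recall the benchmark. Let $t>0$ be the unique solution of

$$st=(N-s)\,\mathbb E(|g|-t)_+ , \tag{2.1}$$

and set

$$v=\mathbb E(|g|-t)_+^2,\qquad \delta=s(1+t^2)+(N-s)v,\qquad \sigma^2=(N-s)v(1+t^2-v). \tag{2.2}$$

Then $t$ is of order 1, while $\delta$ and $\sigma^2$ are of order $N$. The ratio $\delta/N$ is the Donoho–Tanner curve. By [1, Theorem II and Proposition 4.5],

$$\big|P_g(m)-\mathbf 1_{\{m>\delta\}}\big|\le Ce^{-c(m-\delta)^2/N}, \tag{2.3}$$

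with $C,c>0$ depending only on $\rho$. The transition has the normal profile $P_g(m)=\Phi((m-\delta)/\sigma)+o(1)$; see [10] or Section 3.3.

### 2.2 Subgaussian case

**Theorem 2.1.** *Let $\xi$ be symmetric, have variance 1 and satisfy (1.2). Put $\kappa=\mathbb E\xi^4-3$. Then, as $N\to\infty$,*

$$P_\xi(m)=P_g(m)-\frac{\kappa t^2}{4\sigma}\,\varphi\Big(\frac{m-\delta}{\sigma}\Big)+o(N^{-1/2}), \tag{2.4}$$

*uniformly in $m$ and in $x\in\mathbb R^N$ with $\rho\le s/N\le1-\rho$.*

No density is required of $\xi$. Up to the error term, the correction in (2.4) equals

$$\Phi\Big(\frac{m-\delta-\kappa t^2/4}{\sigma}\Big)-\Phi\Big(\frac{m-\delta}{\sigma}\Big).$$

In this sense the transition is translated by $\kappa t^2/4$ measurements.

**Remark.** The following heuristic, which the proof does not use, explains the formula. Unequal column lengths turn (1.1) into a randomly weighted $\ell_1$-problem. Weights with mean 1 and small variance $\varsigma^2$ raise $\delta$ by about $\varsigma^2t^2\delta$. The length of a column has relative variance about $(\kappa+2)/(4m)$, which exceeds the Gaussian value by $\kappa/(4m)$.

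### 2.3 Bernoulli case

We have $\mathbb E\xi^4\ge1$, with equality only for the Bernoulli variable, which takes the values $\pm1$. Theorem 2.1 therefore gives the following.

**Corollary 2.2.** *Bernoulli matrices satisfy*

$$P_{\rm Ber}(m)=P_g(m)+\frac{t^2}{2\sigma}\,\varphi\Big(\frac{m-\delta}{\sigma}\Big)+o(N^{-1/2}).$$

*Let $\xi$ be any other distribution allowed in Theorem 2.1, for instance the Gaussian, and let $K>0$. If $N$ is large enough, then $P_{\rm Ber}(m)>P_\xi(m)$ for all $m$ with $|m-\delta|\le K\sqrt N$.*

The saving $t^2/2$ is about $0.65$ measurements for $s/N=0.1$ and about $1.9$ for $s/N=0.01$. Sparse sign matrices with a fraction $p$ of nonzero entries have $\kappa=1/p-3$. They beat Gaussian matrices if $p>1/3$ and lose to them if $p<1/3$.

The subgaussian constant does not determine this ranking. If $|\xi|$ equals $M$ with probability $M^{-6}$ and is constant otherwise, then $c_\xi\to\infty$ but $\kappa\to-2$ as $M\to\infty$.

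### 2.4 Relation to previous work

The Gaussian transition was located by Donoho [7]. Amelunxen, Lotz, McCoy and Tropp [1] bounded its width, and Goldstein, Nourdin and Peccati [10] established normal profiles for such transitions. These works rely on rotation invariance.

The closest antecedent of our question is the experimental study of Donoho and Tanner [8]. Their data supported asymptotic universality, but showed finite-sample deviations from the Gaussian success probability compatible with a decay like $N^{-1/2}$. Universality of the location was proved by Bayati, Lelarge and Montanari [4] and, more generally, by Oymak and Tropp [12]. See Chen et al. [6] for a recent extension to structured matrices. These theorems do not resolve the window of width $\sqrt N$. Theorem 2.1 proves the rate $N^{-1/2}$ and identifies its coefficient, which to our knowledge is new. Fourth moment shifts are known for eigenvalues of random matrices [16].

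Our proof borrows several ideas. Blaschke's change of variables is used for random linear programs by Spielman and Teng [15]. The Fourier analysis is modeled on the enumeration of matrices with prescribed row and column sums [3, 5], with characteristic function bounds in the style of Halász [11]. The link between squared determinants and permanents goes back to Godsil and Gutman [9].

Unlike [2], we treat only real vectors, proportional sparsity and identically distributed symmetric entries, and our result is asymptotic.

## 3 Proofs

### 3.1 Notation

The constants $C,c>0$ depend only on $\rho$ and the law of $\xi$, and $N$ is large. The columns of $A$ are $a_j$, and a set as a subscript denotes restriction. The pairing $\langle\cdot,\cdot\rangle$ of vectors or matrices is bilinear. We write

$$q(\tau)=\mathbb P(|g|<\tau),\qquad H_3(u)=u^3-3u,\qquad H_4(u)=u^4-6u^2+3.$$

Let $S$ be the support of $x$. By symmetry we may assume that $x_S>0$. Since $P_\xi$ is nondecreasing in $m$, (2.3) shows that it suffices to prove (2.4) for

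$$|m-\delta|\le\sqrt N\ln N.$$

We assume this from now on. Then $m-s$ and $N-m$ are of order $N$. Put $n=m+1$ and $k=n-s$.

Differentiating the $\ell_1$-norm at $x$ shows that recovery holds if and only if $A_S$ is injective and

$$\nu(A):=\max_{0\ne u\in\ker A}\frac{-\sum_{j\in S}u_j}{\|u_{S^c}\|_1}<1. \tag{3.1}$$

To obtain a density we use the smoothed matrix

$$A'=\sqrt{1-\eta^2}\,A+\eta G,\qquad \eta=N^{-21/20},$$

where $G$ is an independent Gaussian matrix. By Lemma A.2, $|\nu(A')-\nu(A)|\le C\eta$ with probability at least $1-e^{-cN}$.

A unit vector $u$ in $\mathbb R^m$ or $\mathbb R^n$ is called *spread* if $\|u\|_\infty\le \ln N/\sqrt N$ and every interval of length $\lambda\ge N^{-0.9}$ contains at most $C_0\lambda N$ of the numbers $\sqrt N u_j$. Here $C_0$ is a sufficiently large fixed constant.

### 3.2 The law of the optimal certificate

Let $T\subset S^c$ have $k$ elements. Let $\mathcal Z$ be the set of unit vectors $z\in\mathbb R^{S\cup T}\cong\mathbb R^n$ with $z_T>0$ and $\sum_Sz_j<0$. For $z\in\mathcal Z$ and $\tau>0$, define $\tau'>0$ and $b\in\mathbb R^n$ by

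$$b=(\tau'\mathbf 1_S,\ \tau\mathbf 1_T),\qquad\langle b,z\rangle=0.$$

Suppose that the matrix entries have a density. By Lemma A.1 there is almost surely exactly one choice of $T$, signs $\epsilon_j$, and a triple $(z,h,\tau)$ with $z\in\mathcal Z$, $\|h\|_2=1$, $\tau>0$, such that $B=(A_S,(\epsilon_ja_j)_{j\in T})$ satisfies

$$Bz=0,\qquad B^{\mathsf T}h=b,\qquad|\langle a_j,h\rangle|<\tau\quad(j\notin S\cup T). \tag{3.2}$$

Moreover $\nu=\tau/\tau'$. The vector $h/\tau'$ is the optimal dual certificate, and it takes the place of the least squares certificate used in [2].

Consider the $2m$-dimensional space

$$\mathcal H=\{\alpha z^{\mathsf T}+h\beta^{\mathsf T}:\alpha\in\mathbb R^m,\ \beta\in\mathbb R^n\}.$$

The two equations in (3.2) say that $B\in hb^{\mathsf T}+\mathcal H^\perp$. Let the columns of $O_1$ and $O_2$ be orthonormal bases of $h^\perp$ and $\{z,b\}^\perp$, and put

$$D(B)=\det(O_1^{\mathsf T}BO_2)=\pm\det\begin{pmatrix}B&h\\ z^{\mathsf T}&0\\ b^{\mathsf T}/\|b\|_2&0\end{pmatrix}. \tag{3.3}$$

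**Lemma 3.1.** *Let $f$ be the joint density of $n$ columns. The triple $(z,h,\tau)$ has density*

$$C_{N,m,s}\,\frac{\|b\|_2^2}{\tau}\;\mathcal J\;\mathbb P(|\langle a_1,h\rangle|<\tau)^{N-n},\qquad \mathcal J=\int_{hb^{\mathsf T}+\mathcal H^\perp}D(B)^2f(B)\,dB,$$

*where $C_{N,m,s}$ does not depend on the distribution of the entries.*

*Proof.* All choices of $T$ and signs contribute equally, and the inequalities in (3.2) give the last factor. The linear Blaschke–Petkantschin formula [14, Theorem 7.2.1] states that integration over $d$ vectors in $\mathbb R^{d+1}$ is, up to a constant, integration over a unit normal and over $d$ vectors in its orthogonal complement, weighted by the modulus of their determinant.

Apply this to the rows of $B$, with normal $z$. The direction of $b$, and hence $O_2$, depends only on $z$. Apply the formula again to the columns of $BO_2$, with normal $h$. The remaining coordinate of $B$ outside $\mathcal H^\perp$ is $r=\|b\|_2$. The two determinants are $r|D|$ and $|D|$. Finally, $r\,dr=r^2d\tau/\tau$ for fixed $z$. □

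In the Gaussian case $\mathcal J$ equals

$$\mathcal J_g=(2\pi)^{-m}e^{-\|b\|_2^2/2}(m-1)!.$$

Let $L(z,h,\tau)$ be the density of the triple for $A'$ divided by its density for a Gaussian matrix. Lemma B.3 and Proposition D.1 together give the key estimate.

**Proposition 3.2.** *If $z,h$ are spread and $\tau,\tau'\in[t/2,2t]$, then $L=\exp(\kappa F+O(N^{-0.9}))$. Here, with $R=\frac{N-n}{m}\cdot\frac{2\varphi(\tau)}{q(\tau)}$,*

$$8F=\frac{m\|h\|_4^4}{3}\Big(\frac1m\sum_jH_4(b_j)-RH_3(\tau)\Big)+m\|z\|_4^4-2\sum_jb_j^2z_j^2+\frac{4\|b\|_2^2}{m}-6. \tag{3.4}$$

It remains to study $F$ and $\nu$ under the Gaussian law $\mathbb P_g$.

### 3.3 The Gaussian case

**Representation by independent variables.** Under $\mathbb P_g$, the vector $h$ is uniform on the sphere and independent of $(z,\tau)$. Let $y$ be $z$ times an independent $\chi_n$ variable. Since $y\perp b$, the density of $(y,\tau)$ is proportional to

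$$\tau^{-1}\|b\|_2^2\,e^{-\|y+b\|_2^2/2}q(\tau)^{N-n}.$$

Put $g_j=y_j+\tau'$ for $j\in S$. Let $\bar y$ and $\bar g$ denote averages over $S$, and let $\Sigma=\sum_Ty_j$. Then $\tau'=-\tau\Sigma/(s\bar y)$. For fixed $(y_T,\tau)$, the map $y_S\mapsto g_S$ is a bijection from $\{\bar y<0\}$ onto $\mathbb R^S$, with Jacobian $1+\tau'/|\bar y|$. It is inverted by solving

$$\bar g=\tau'-\frac{\tau\Sigma}{s\tau'},\qquad \tau'>0. \tag{3.5}$$

Define a reference law $\mathbb Q$ as follows. Draw independent standard normal variables $g_1,\dots,g_{N+1}$ and an independent uniform $h$. Let $\tau$ be the $(k+1)$-st largest of the $|g_j|$ with $j\notin S$. Let $y_T$ list the $k$ positive values $|g_j|-\tau$ among these indices, and obtain $\tau'$ and $y_S$ from (3.5). Comparing densities shows that $\mathbb P_g$ can be realized on this space with $d\mathbb P_g/d\mathbb Q$ proportional to

$$w=\frac{\|b\|_2^2}{N\tau\varphi(\tau)(1+\tau'/|\bar y|)}\le C\,\frac{\tau^2+\tau'^2}{q(\tau)(1-q(\tau))}.$$

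Under $\mathbb Q$, the variable $q(\tau)$ has a beta distribution with both parameters of order $N$, and $\tau'\le|\bar g|+(\tau\Sigma/s)^{1/2}$. Hence $\mathbb E_{\mathbb Q}w^2\le C$.

For $j\in S$ put $\chi_j=1$ and $e_j=g_j-t$. For $j\notin S$ put $\chi_j=\mathbf 1_{\{|g_j|>t\}}$ and $e_j=|g_j|-t$. Define

$$\mu_l=\frac1\delta\sum_{j\le N}\mathbb E_{\mathbb Q}\chi_je_j^l,\qquad U_l=\frac1\delta\sum_{j\le N}\chi_je_j^l-\mu_l,\qquad Z=\frac{m\|h\|_4^4}{3}-1.$$

Equations (2.1) and (2.2) say that $\mu_1=0$ and $\mu_2=1$. Gaussian integration by parts gives $\mu_{l+1}=l\mu_{l-1}-t\mu_l$ for $l\ge1$. Thus

$$(\mu_0,\dots,\mu_5)=(1,\ 0,\ 1,\ -t,\ t^2+3,\ -t^3-7t).$$

From $\mu_0=1$ and $\mu_1=0$ we also get $(N-s)q(t)=N-\delta$ and $2(N-s)\varphi(t)=t\delta$.

**Linearization.** Let $\Omega$ be the event on which the following hold.

1. $Z$, $U_0,\dots,U_4$, and the centered contributions of $S$ to $U_0,\dots,U_4$ have modulus at most $N^{-0.49}$.
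2. For all $|\lambda|\le N^{-0.48}$, the number of $j\notin S$ with $|g_j|>t+\lambda$ is within $N^{0.3}$ of $\delta(1+U_0-t\lambda)-s$.
3. The vector $h$ is spread, $\max_j|g_j|\le(\ln N)^{2/3}$, and every interval of length $\lambda\ge N^{-0.9}$ contains at most $C\lambda N$ of the $g_j$.

Rosenthal's inequality and Chernoff's bound, with union bounds over grids, give $\mathbb Q(\Omega^c)=O(N^{-10})$. For the statements about $h$, write it as a normalized Gaussian vector.

Put

$$\bar m=m/\delta-1,\qquad \gamma=s/\delta,\qquad \Delta=\tau-t,\qquad \Delta'=\tau'-\tau,$$

and write $\simeq$ for equality on $\Omega$ up to $O(N^{-0.7})$. Property 2 gives

$$t\Delta\simeq U_0-\bar m. \tag{3.6}$$

By (3.5), both $\Delta$ and $\Delta'$ are $O(N^{-0.49})$ on $\Omega$. It follows that $z$ is spread on $\Omega$, and that

$$\frac{d\mathbb P_g}{d\mathbb Q}=1+O(N^{-0.49})\ \text{ on }\Omega,\qquad \mathbb P_g(\Omega^c)=O(N^{-5}). \tag{3.7}$$

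For $1\le l\le4$, Taylor expansion gives

$$\frac1\delta\sum_jy_j^l\simeq\mu_l+U_l-l\mu_{l-1}\Delta-l\gamma\,\mathbb E(g-t)^{l-1}\Delta'. \tag{3.8}$$

Insert the case $l=1$ into $0=\langle b,y\rangle=\tau\sum_jy_j+\Delta'\sum_Sy_j$ and use (3.6). This yields

$$2t\gamma\Delta'\simeq\bar m-X,\qquad X:=U_0-tU_1. \tag{3.9}$$

Recall that $\nu<1$ exactly when $\Delta'>0$.

Logarithmic differentiation and (3.6) give $R\simeq t\big(1-\frac N{N-\delta}U_0\big)$. With (3.8), the terms of (3.4) therefore satisfy

$$\begin{aligned}
\tfrac1m\textstyle\sum_jH_4(b_j)-RH_3(\tau)&\simeq3-3t^2+(t^2-9)t\Delta+4(t^2-3)t\gamma\Delta'+\tfrac{N}{N-\delta}(t^4-3t^2)U_0,\\
m\|z\|_4^4&\simeq(t^2+3)(1+\bar m-2U_2)+U_4+4t\Delta,\\
\textstyle\sum_jb_j^2z_j^2&\simeq t^2+2t\Delta+2(1+t^2)t\gamma\Delta',\\
\|b\|_2^2/m&\simeq t^2+2t\Delta+2t\gamma\Delta'.
\end{aligned}$$

In $8F$ the constants cancel, $t\Delta$ has coefficient $t^2-1$, and $t\gamma\Delta'$ has coefficient $-8$. After inserting (3.6) and (3.9), the terms in $\bar m$ cancel too. We obtain

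$$8F\simeq Y+(3-3t^2)Z, \tag{3.10}$$

where

$$Y=4X+\Big(t^2-1+\frac{N(t^4-3t^2)}{N-\delta}\Big)U_0-2(t^2+3)U_2+U_4.$$

**Covariances.** Under $\mathbb Q$, the mean of $\chi_j(1-te_j)$ is $1+t^2$ for $j\in S$ and $v$ otherwise. Put $\omega=Nv/\delta$, so that $\gamma(1+t^2-v)=1-\omega$. By independence,

$$K_l:=\delta\operatorname{Cov}(X,U_l)=(1-v)\mu_l-t\mu_{l+1}-(1-\omega)\,\mathbb E(g-t)^l.$$

Explicitly,

$$K_0=\omega\,\frac{N-\delta}N,\qquad K_1=-t\omega,\qquad K_2=K_0+t^2\omega,$$

$$K_4=(t^2+3)K_0+(t^4+5t^2)\omega+2t^2.$$

Thus $\delta\operatorname{Var}X=K_0+t^2\omega=\sigma^2/\delta$. In $\delta\operatorname{Cov}(X,Y)$ the coefficients of $K_0$ and $\omega$ are, respectively,

$$4+(t^2-1)-2(t^2+3)+(t^2+3)=0,$$

$$4t^2+(t^4-3t^2)-2t^2(t^2+3)+(t^4+5t^2)=0.$$

Hence

$$\operatorname{Var}X=\sigma^2/\delta^2,\qquad\operatorname{Cov}(X,Y)=2t^2/\delta. \tag{3.11}$$

### 3.4 Subgaussian case

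We now prove Theorem 2.1. By Proposition 3.2 and (3.10),

$$L\simeq1+\frac\kappa8\big(Y+(3-3t^2)Z\big).$$

The variable $Z$ is independent of the $g_j$ and has mean $-2/(m+2)$. So (3.7) gives, for every event $\mathcal E$ determined by $\nu$,

$$\mathbb E_g[L\mathbf 1_{\Omega\cap\mathcal E}]=\mathbb P_g(\mathcal E)+\frac\kappa8\,\mathbb E_{\mathbb Q}[Y\mathbf 1_{\mathcal E}]+O(N^{-0.7}).$$

First take $\mathcal E$ to be the whole space. Since $\mathbb E_{\mathbb Q}Y=0$ and $\mathbb E_gL=1$, we get $\mathbb E_g[L\mathbf 1_{\Omega^c}]=O(N^{-0.7})$. As $L\ge0$, atypical solutions need no further estimate. Uniformly in $\lambda$,

$$\mathbb P(\nu(A')<\lambda)=\mathbb P_g(\nu<\lambda)+\frac\kappa8\,\mathbb E_{\mathbb Q}[Y\mathbf 1_{\{\nu<\lambda\}}]+O(N^{-0.7}). \tag{3.12}$$

By Lemma A.2, $P_\xi(m)$ lies between the values of the left side at $\lambda=1\pm C\eta$, up to $e^{-cN}$. We evaluate the right side for these $\lambda$.

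Given the $g_j$ with $j\notin S$, equation (3.5) shows that on $\Omega$ the condition $|\nu-1|\le C\eta$ confines $\bar g$ to an interval of length $O(\eta)$. Since $\bar g$ is normal with variance $1/s$,

$$\mathbb P_g(\nu<\lambda)=P_g(m)+O(\eta\sqrt N)=P_g(m)+o(N^{-1/2}).$$

Next, $\sqrt N(X,Y)$ is a normalized sum of independent centered vectors with bounded fourth moments. The central limit theorem applies, and $\sqrt NY$ is bounded in $L^2$. By (3.9), the events $\{\nu<\lambda\}$ and $\{X<\bar m\}$ differ by $\mathbb Q$-probability $o(1)$. Consequently, uniformly in $m$,

$$\mathbb E_{\mathbb Q}[Y\mathbf 1_{\{\nu<\lambda\}}]=-\frac{\operatorname{Cov}(X,Y)}{\sqrt{\operatorname{Var}X}}\,\varphi\Big(\frac{\bar m}{\sqrt{\operatorname{Var}X}}\Big)+o(N^{-1/2}).$$

Inserting this and (3.11) into (3.12) gives (2.4). □

## A Recovery conditions

**Lemma A.1.** *If the entries of $A$ have a density, then almost surely (3.2) has exactly one solution $(T,\epsilon,z,h,\tau)$, and $\nu=\tau/\tau'$.*

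*Proof.* Almost surely, any $m$ columns are independent and $\nu>0$. Suppose that (3.2) holds. For $u\in\ker A$,

$$0=\langle Au,h\rangle\le\tau'\sum_Su_j+\tau\|u_{S^c}\|_1.$$

Equality holds exactly for nonnegative multiples of $(z_S,\epsilon z_T,0)$. Thus $\nu=\tau/\tau'$, and the maximizer in (3.1) determines $T,\epsilon,z$. These in turn determine $h$ and $\tau$.

For existence, take a maximizer $u$ that is a vertex of the polytope $\{u\in\ker A:\|u_{S^c}\|_1\le1\}$. Then $|S\cup\operatorname{supp}u|\le m+1$, so general position forces $\operatorname{supp}u=S\cup T$ with $|T|=k$. By linear programming duality there is $h_0$ with

$$A_S^{\mathsf T}h_0=\mathbf 1,\qquad A_T^{\mathsf T}h_0=\nu\operatorname{sgn}u_T,\qquad\|A_{S^c}^{\mathsf T}h_0\|_\infty=\nu.$$

For each $T$, the pair $(h_0,\nu)$ is a function of $A_{S\cup T}$. So almost surely no other column attains the value $\nu$. Normalizing $u$ and $h_0$ gives (3.2). □

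**Lemma A.2.** *With probability at least $1-e^{-cN}$, the matrices $A_S,A'_S$ are injective and $|\nu(A)-\nu(A')|\le C\eta$.*

*Proof.* Consider a $p\times p'$ matrix with independent, identically distributed, centered subgaussian entries of variance 1, where $p'/p$ is bounded above by a constant less than 1. Its singular values lie in $[c\sqrt p,C\sqrt p]$ with probability at least $1-Ce^{-cp}$ [13]. Apply this to $A^{\mathsf T}$, $A'^{\mathsf T}$ and $G^{\mathsf T}$. By a union bound, apply it also to all $A_{S\cup I}$ and $A'_{S\cup I}$ with $|I|=\lceil c'N\rceil$, where $c'$ is small.

Let $u\in\ker A$, and let $I$ index its $\lceil c'N\rceil$ largest entries outside $S$. Then

$$\|u\|_2\le C\|u_{(S\cup I)^c}\|_2\le C\|u_{S^c}\|_1/\sqrt N.$$

In particular $\nu(A)\le C$. The projection $u'$ of $u$ onto $\ker A'$ satisfies $\|u-u'\|_2\le C\eta\|u\|_2$, and hence $\|u-u'\|_1\le C\eta\|u_{S^c}\|_1$. This gives $\nu(A')\ge\nu(A)-C\eta$. Now exchange the roles of $A$ and $A'$. □

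## B Characteristic functions

An entry of $A'$ has the form $\xi'=\xi_0+\eta g$ with $\xi_0=\sqrt{1-\eta^2}\,\xi$. Its fourth cumulant is $\kappa+O(N^{-2})$. We write $\kappa$ for it, since the difference is absorbed by the errors in all our estimates.

Let $\Lambda(\zeta)=\mathbb Ee^{\zeta\xi'}$. On a complex disc independent of $N$, the function $\psi=\ln\Lambda$ is analytic and

$$\psi(\zeta)=\frac{\zeta^2}2+\frac{\kappa\zeta^4}{24}+O(|\zeta|^6). \tag{B.1}$$

Fix $K\ge1$ with $\mathbb P(1/2\le|\xi|\le K)>0$. For real $\theta$ define

$$[\theta]^2=\mathbb E\big[\sin^2(\theta\xi_0)\mathbf 1_{\{1/2\le|\xi|\le K\}}\big]+\eta^2\theta^2.$$

For vectors and matrices, $[\cdot]^2$ is the sum over all entries. Then $[\cdot]$ satisfies the triangle inequality, $\eta|\theta|\le[\theta]\le|\theta|$, and $[\theta]\ge c|\theta|$ for $|\theta|\le1/K$.

**Lemma B.1.** *For real $\lambda,\theta$ with $|\lambda|\le1$,*

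$$|\Lambda(\lambda+\mathrm i\theta)|\le\Lambda(\lambda)e^{-c[\theta]^2},\qquad|\Lambda'(\lambda+\mathrm i\theta)|+|\Lambda''(\lambda+\mathrm i\theta)|\le C\Lambda(\lambda).$$

*Proof.* By symmetry, $\Lambda(\zeta)=e^{\eta^2\zeta^2/2}\,\mathbb E\cosh(\zeta\xi_0)$. The first bound follows from $|\cosh(a+\mathrm ia')|^2=\cosh^2a-\sin^2a'$ and $1\le\Lambda(\lambda)\le C$. The second follows from (1.2). □

**Lemma B.2.** *Let $u$ be spread, and let the index set $I$ omit at most $c_1N$ coordinates, where $c_1>0$ is a small constant. Then for all real $\mu$,*

$$[\mu u_I]\ge c\,\varrho(\mu),\qquad\varrho(\mu):=\min\{|\mu|,N^{1/3}\}+\eta|\mu|.$$

*Proof.* By spreadness and Markov's inequality, there are constants $c_2,C_2>0$ such that $c_2\le\sqrt N|u_j|\le C_2$ for at least $m/3$ indices in $I$. This gives $[\mu u_I]\ge c\eta|\mu|$, which settles the range $|\mu|\ge N^{1.39}$. It also gives $[\mu u_I]\ge c|\mu|$ for $|\mu|\le\sqrt N/(KC_2)$.

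In the remaining range, fix a value of $\xi$ with $1/2\le|\xi|\le K$. Put $a=|\mu\xi_0|/\sqrt N$, so that $c\le a\le KN^{0.89}$. The set $\{r\in[-C_2,C_2]:|\sin ar|\le c_3\}$ is covered by $Ca$ intervals of length $\pi c_3/a\ge N^{-0.9}$. For a small constant $c_3$, it therefore contains at most $m/6$ of the numbers $\sqrt Nu_j$. Averaging over $\xi$ gives $[\mu u_I]^2\ge cN$. □

**Lemma B.3.** *Let $a$ be a column of $A'$. If $h$ is spread and $\tau\in[t/2,2t]$, then*

$$\Big(\frac{\mathbb P(|\langle a,h\rangle|<\tau)}{q(\tau)}\Big)^{N-n}=\exp\Big(-\frac{\kappa}{24}\,m\|h\|_4^4\,RH_3(\tau)+O(N^{-0.9})\Big).$$

*Proof.* For $|\mu|\le\ln N$, (B.1) shows that the characteristic function of $\langle a,h\rangle$ equals

$$e^{-\mu^2/2}\Big(1+\frac\kappa{24}\|h\|_4^4\mu^4+O(N^{-1.9})\Big).$$

For larger $|\mu|$ its modulus is at most $e^{-c\varrho(\mu)^2}$, by Lemmas B.1 and B.2. Fourier inversion gives the density $\varphi\cdot(1+\frac\kappa{24}\|h\|_4^4H_4)+O(N^{-1.9})$. Now use $\int_{-\tau}^\tau H_4\varphi=-2H_3(\tau)\varphi(\tau)$ and $\|h\|_4^4\le\ln^2N/N$. □

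From now on $\varepsilon=1/300$. The next lemma allows us to handle lattice distributions such as the Bernoulli one.

**Lemma B.4.** *Let $z,h$ be spread, and let $\Theta\in\mathcal H$ satisfy $[\Theta]^2\le N^{1+\varepsilon}$. Then $\Theta=\alpha z^{\mathsf T}+h\beta^{\mathsf T}$, where all but $O(N^{1-\varepsilon})$ coordinates of $\alpha$ and $\beta$ have modulus at most $N^{2\varepsilon}$.*

*Proof.* Call a column $\Theta_j$ good if $[\Theta_j]\le N^\varepsilon$. At most $N^{1-\varepsilon}$ columns are not good.

Let $c_4$ be a small constant. For each $\lambda_0\in[N^{-1.4},c_4N^{-1/2}]$ there are good columns $j,j'$ with $\lambda_0\le z_j-z_{j'}\le C\lambda_0$. Indeed, at least $m/3$ good columns have $|z_j|\le C_2/\sqrt N$. By spreadness, these values meet at least $c/(\lambda_0\sqrt N)$ cells of a grid of mesh $\lambda_0$. Pick a value from every second occupied cell and take the smallest gap.

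Start with the representation in which $\alpha\perp h$. It satisfies $\|\alpha\|_2\le[\Theta]/\eta\le N^{1.6}$. Suppose in general that $\|\alpha_I\|_2\le\Gamma\le N^{1.6}$ in some representation, where $I$ omits $O(\sqrt N)$ rows. Choose good columns for which $\lambda=z_j-z_{j'}$ has order $\min\{N^{1/4}/\Gamma,N^{-1/2}\}$. Their difference is

$$u=\lambda\alpha+\mu h,\qquad\mu=\beta_j-\beta_{j'},\qquad[u]\le2N^\varepsilon.$$

Thus $[\mu h_I]\le CN^{1/4}$. Lemma B.2 gives $|\mu|\le CN^{1/4}$, and so $\|u_I\|_2\le CN^{1/4}$. Remove from $I$ the $O(\sqrt N)$ rows with $|u_i|>1/K$. On the new set $I$ we have $\|u_I\|_2\le C[u]\le CN^\varepsilon$. In the new representation $(u/\lambda,\ \beta-\mu z/\lambda)$, the bound $\Gamma$ is therefore replaced by

$$C\max\{\Gamma N^{\varepsilon-1/4},\ N^{1/2+\varepsilon}\}.$$

After five steps, $\|\alpha_I\|_2\le CN^{1/2+\varepsilon}$, which proves the claim for $\alpha$. For every good column,

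$$[\beta_jh_I]\le N^\varepsilon+|z_j|\,\|\alpha_I\|_2\le CN^\varepsilon\ln N.$$

Lemma B.2 then gives $|\beta_j|\le N^{2\varepsilon}$. □

## C Second moments of determinants

Let $B$ be an $m\times n$ matrix of independent copies of $\xi'$. For a complex matrix $W$ with small entries, put

$$\mathbb E_W[P]=\frac{\mathbb E[P(B)e^{\langle W,B\rangle}]}{\prod_{i,j}\Lambda(W_{ij})}.$$

This functional factorizes over the entries, with means $M_{ij}=\psi'(W_{ij})$ and variances $V_{ij}=\psi''(W_{ij})$. If the polynomials $P,P'$ are affine in each entry, expansion about $M$ gives

$$\mathbb E_W[PP']=\sum_{\mathcal S}\partial_{\mathcal S}P(M)\,\partial_{\mathcal S}P'(M)\prod_{(i,j)\in\mathcal S}V_{ij}, \tag{C.1}$$

where $\mathcal S$ runs over sets of entries. For a determinant, $\partial_{\mathcal S}$ vanishes unless $\mathcal S$ is a matching, meaning that it has at most one entry in each row and column. In that case the derivative is the complementary minor, up to sign.

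For a complex $p\times p$ matrix $M_0$, the squared moduli of the $l\times l$ minors sum to at most $\|M_0\|_F^{2l}/l!$, by the Cauchy–Binet formula. Since $(p-l)!\le p!\,(e/p)^l$,

$$\sum_{\mathcal S}|\partial_{\mathcal S}\det(M_0)|^2\le\sum_{l}(p-l)!\,\frac{\|M_0\|_F^{2l}}{l!}\le p!\,\exp\big(e\|M_0\|_F^2/p\big). \tag{C.2}$$

The same bound holds for square matrices of size less than $p$.

**Lemma C.1.** *Let $W\in\mathcal H+\mathrm i\mathcal H$ satisfy $\max_{i,j}|W_{ij}|^2\le\omega_0:=4N^{-1+10\varepsilon}$. Then*

$$\mathbb E_W[D^2]=(m-1)!\;e^{Q_0}\big(1+O(N^{-0.9})\big),\qquad Q_0=\frac\kappa{2m}\sum_{i,j}W_{ij}^2.$$

*Proof.* Group the matchings in (C.1) by their row set $I$ and column set $J$. This gives

$$\mathbb E_W[D^2]=\sum_{I,J}d_{IJ}^2\operatorname{per}V_{IJ}.$$

Here $d_{IJ}$ is a minor of the bordered matrix (3.3) at $B=M$. It is homogeneous in $M$ of degree $l=m-1-|I|$.

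We claim that

$$\big|e^{-Q_0}\operatorname{per}V_{IJ}/|I|!-1\big|\le C4^lN\omega_0^2. \tag{C.3}$$

The normalized permanent is the mean of $\exp(\sum_{i\in I}\ln V_{i\pi(i)})$ over uniform bijections $\pi:I\to J$, and $\ln V_{ij}=\kappa W_{ij}^2/2+O(\omega_0^2)$. If $l\le\sqrt N$, the exponent has mean $Q_0+O((l+1)\omega_0+N\omega_0^2)$. By Azuma's inequality, its real and imaginary fluctuations are subgaussian with variance parameter $CN\omega_0^2$. This proves (C.3) in that range. For $l>\sqrt N$, the trivial bound $e^{CN\omega_0}$ suffices.

Since $O_1^{\mathsf T}WO_2=0$, the matrix $M_0=O_1^{\mathsf T}MO_2$ satisfies

$$\|M_0\|_F^2\le\|M-W\|_F^2\le CN^2\omega_0^3=O(N^{-0.9}).$$

If $G$ is a standard Gaussian matrix, then so is $O_1^{\mathsf T}GO_2$. Expanding in either set of coordinates and using (C.2), we get

$$\sum_{I,J}d_{IJ}^2\,|I|!=\mathbb ED(M+G)^2=(m-1)!\,(1+O(N^{-1})),$$

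$$\sum_{I,J}4^l|d_{IJ}|^2\,|I|!=\mathbb E|D(2M+G)|^2\le2(m-1)!.$$

Together with (C.3), these prove the lemma. □

## D A local limit theorem

**Proposition D.1.** *Let $z,h$ be spread and $\|b\|_\infty\le2t$. For entries distributed as $\xi'$,*

$$\ln\frac{\mathcal J}{\mathcal J_g}=\kappa\Big(\frac{\|h\|_4^4}{24}\sum_jH_4(b_j)+\frac m8\|z\|_4^4-\frac14\sum_jb_j^2z_j^2+\frac{\|b\|_2^2}{2m}-\frac34\Big)+O(N^{-0.9}). \tag{D.1}$$

*Proof.* The Schwartz function $D(B)^2f(B)e^{\langle hb^{\mathsf T},B-hb^{\mathsf T}\rangle}$ agrees with $D^2f$ on $hb^{\mathsf T}+\mathcal H^\perp$. Fourier inversion of its marginal on $\mathcal H$ gives

$$\frac{\mathcal J}{\mathcal J_g}=(2\pi)^{-m}\int_{\mathcal H}\Psi(\Theta)\,d\Theta,\qquad\Psi(\Theta)=\frac{e^{\|b\|_2^2/2}}{(m-1)!}\,\mathbb E\big[D(B)^2e^{\langle W,B-hb^{\mathsf T}\rangle}\big],$$

where $W=hb^{\mathsf T}+\mathrm i\Theta$. By (B.1),

$$e^{-\|b\|_2^2/2}\prod_{i,j}\Lambda(h_ib_j)\le e^{C\ln^2N}. \tag{D.2}$$

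We split $\mathcal H$ into three regions.

**The central region.** Let $\mathcal M=\{\Theta:\max_{i,j}|\theta_{ij}|\le N^{-1/2+5\varepsilon}\}$. On $\mathcal M$, (B.1) and Lemma C.1 give

$$\Psi(\Theta)=e^{-\|\Theta\|_F^2/2+Q}\big(1+O(N^{-0.9})\big),\qquad Q=Q_0+\frac\kappa{24}\sum_{i,j}W_{ij}^4.$$

Let $\Theta$ be standard Gaussian on $\mathcal H$. Its entries have variances $v_{ij}=h_i^2+z_j^2-h_i^2z_j^2$, so $\mathbb P(\Theta\notin\mathcal M)\le e^{-N^\varepsilon}$.

On the convex set $\mathcal M$, the function $Q$ is Lipschitz with constant $O(N\omega_0^{3/2})=O(N^{-0.45})$. Extend its real and imaginary parts to $\mathcal H$ with the same Lipschitz constant, and call the extension $\tilde Q$. Both $Q$ and $\tilde Q$ have polynomially bounded second moments, so $\mathbb E\tilde Q=\mathbb EQ+O(N^{-1})$. For $Q'=\tilde Q-\mathbb E\tilde Q$, Gaussian concentration gives

$$\mathbb E|e^{Q'}-1-Q'|=O(N^{-0.9}),\qquad \mathbb E|e^{Q'}|^2=O(1).$$

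Hence $\mathcal M$ contributes $e^{\mathbb EQ}(1+O(N^{-0.9}))$. Finally,

$$\mathbb EW_{ij}^4=h_i^4b_j^4-6h_i^2b_j^2v_{ij}+3v_{ij}^2,\qquad\mathbb E\sum_{i,j}W_{ij}^2=\|b\|_2^2-2m.$$

Summing shows that $\mathbb EQ$ equals the right side of (D.1). In particular $\mathbb EQ=O(\ln^2N)$. It thus suffices to bound the remaining contributions by $e^{-N^\varepsilon}$.

**The far region.** Suppose that $[\Theta]^2>N^{1+\varepsilon}$. By (3.3), $D^2$ is a sum of at most $((m+2)!)^2$ monomials with coefficients of modulus at most 1. Each involves at most two entries of any row or column.

These entries contribute at most $2m$ to the sine part of $[\Theta]^2$. Writing $\Theta$ with $\alpha\perp h$ shows that they carry at most a fraction $4\ln^2N/N$ of $\|\Theta\|_F^2$. Apply the second bound of Lemma B.1 to these entries and the first to all others. This gives

$$|\Psi(\Theta)|\le\exp(CN\ln N-c[\Theta]^2).$$

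Since $[\Theta]^2\ge\frac12(N^{1+\varepsilon}+\eta^2\|\Theta\|_F^2)$, the integral over this region is at most $e^{-N}$.

**The intermediate region.** Suppose that $\Theta\notin\mathcal M$ and $[\Theta]^2\le N^{1+\varepsilon}$. The representations of $\Theta$ form a line $(\alpha+\lambda h,\beta-\lambda z)$, and $d\alpha\,d\beta=d\Theta\,d\lambda$. By Lemma B.4, for a $\lambda$-interval of length at least 1, all but $O(N^{1-\varepsilon})$ coordinates have modulus at most $2N^{2\varepsilon}$. It therefore suffices to integrate $|\Psi|$ over pairs $(\alpha,\beta)$ with this property.

Call a coordinate, and its row or column, *large* if its modulus exceeds $N^{3\varepsilon}$. Let $\ell=O(N^{1-\varepsilon})$ be the number of large coordinates, and let $I,J$ be the sets of remaining rows and columns. Because $\Theta\notin\mathcal M$, some coordinate exceeds $N^{4\varepsilon}$ in modulus. In particular $\ell\ge1$.

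Expand $D$ in the entries outside $I\times J$. There are at most $N^\ell$ terms. Each is the monomial of a matching of size at most $\ell$, times a minor of the bordered matrix with the outside entries set to zero. For a product of two such terms, the expectation splits into an inside and an outside factor.

Inside $I\times J$ we have $|W_{ij}|^2\le N^{-1+7\varepsilon}$. Since $\psi''(\zeta)=1+O(|\zeta|^2)$,

$$|\Lambda(W_{ij})|\le\Lambda(h_ib_j)\exp\big(-\tfrac12(1-CN^{-1+7\varepsilon})\theta_{ij}^2\big).$$

By (C.1), the Cauchy–Schwarz inequality and (C.2), the value of $\mathbb E_W$ on the product of the two minors has modulus at most $(m+2)!\,e^{CN^{7\varepsilon}}$.

For the outside factor, consider a large row $i$. Let $J_i$ consist of the columns with $|\beta_j|\le2N^{2\varepsilon}$, except for the at most two that the monomials use in this row. Lemma B.2 gives

$$[(\theta_{ij})_{j\in J_i}]\ge c\varrho(\alpha_i)-2N^{2\varepsilon}\ln N\ge\tfrac c2\varrho(\alpha_i).$$

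The same argument applies to large columns, and the sets of entries involved are disjoint. With Lemma B.1 and (D.2) we conclude that

$$|\Psi(\Theta)|\le N^{C\ell}\exp\Big(CN^{7\varepsilon}-\tfrac12(1-CN^{-1+7\varepsilon})\|\Theta_{IJ}\|_F^2-c\sum_{\mu\text{ large}}\varrho(\mu)^2\Big).$$

Let $\alpha'$ and $\beta'$ be the components of $\alpha_I$ and $\beta_J$ orthogonal to $h_I$ and $z_J$, respectively. Spreadness gives

$$\|\Theta_{IJ}\|_F^2\ge(1-\ell\ln^2N/N)\big(\|\alpha'\|_2^2+\|\beta'\|_2^2\big).$$

The two remaining components range over intervals of length at most $N$. Integration over the coordinates that are not large therefore gives a factor of at most $(2\pi)^m\exp(CN^{7\varepsilon}+C\ell\ln^2N)$. Integration over the large coordinates, one of which exceeds $N^{4\varepsilon}$, gives at most $\exp(-cN^{8\varepsilon}-c\ell N^{6\varepsilon})$.

There are at most $(2N)^\ell$ choices of large coordinates. Summing over them and over $\ell\ge1$ bounds the contribution of this region by $e^{-cN^{8\varepsilon}}$. □
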